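# Lower Bounds for the Minimax Regret Ordered Median Problem with Interval Weights on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single facility ordered median problem on a network with $n$ nodes, $m$ edges and arbitrary nonnegative node weights, when each λ-weight is only known to lie in an interval. Puerto, Rodríguez-Chía and Tamir find a minimax regret location in $O(m^2n^4\log n)$ time. We prove two kinds of matching lower bounds. The first kind is unconditional: in the worst case the maximum regret function has $\Theta(m^2n^4)$ breakpoints, $\Theta(m^2n^4)$ scenarios are needed to reproduce it, and $\Theta(mn^2)$ are needed to reproduce its minimum. The second kind applies to all algorithms: a polynomial improvement of the running time would give an exponential speedup over exhaustive search for ∀∃-satisfiability with clauses of unbounded width. If there is no such speedup, the exponent of the location problem is exactly 6 on sparse networks and exactly 8 on dense ones.

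## 1 Introduction

A facility often has to be located before the criterion by which it will be judged is fully known. Ordered median functions give a convenient model of this situation. The weighted distances from the facility to the demand points are sorted, and the $i$-th smallest is multiplied by a coefficient $\lambda_i$. Different vectors $\lambda$ give the median, the center and many other criteria, see [10]. When $\lambda$ is uncertain, one may look for the location whose largest opportunity loss, or regret, is smallest.

This model was introduced by Puerto, Rodríguez-Chía and Tamir [11,12]. Its basic case is that of interval data, where $\lambda$ ranges over a box, and they solve it in $O(m^2n^4\log n)$ time. The bound is essentially the square of the number of candidate locations. On a dense network it is $n^8\log n$, although the input consists of only $O(n^2)$ numbers, so one might expect a large improvement. We know of no later improvement and of no earlier lower bound for this problem.

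Two strategies are common in minimax regret optimization. One identifies a small family that contains a worst case scenario for every location, as in [4]. The other generates scenarios one at a time until the resulting lower bound reaches the optimal value, as in [7]. We determine, up to constant factors, how many scenarios each strategy needs in the worst case. We also determine the worst case size of the regret function.

For arbitrary algorithms we give a reduction from the following problem.

**∀∃-SAT.** Given a CNF formula with $N$ variables and at most $2^{\sqrt N}$ clauses, of any width, decide whether every assignment to the first $N/2$ variables extends to a satisfying assignment.

**Hypothesis H.** For no $\delta>0$ can ∀∃-SAT be solved in $O(2^{(1-\delta)N})$ time.

Hypotheses of ∀∃ type were used for the radius of a graph in [2] and for scheduling in [1]. The hypothesis in [1] concerns clauses of bounded width, and it fell with the 2026 refutations of the Exponential Time Hypothesis, see [6,9]. It is therefore essential that our reduction accepts unbounded width. Whether satisfiability of such formulas admits an exponential speedup remains open [9, Section 1.2]. Hypothesis H is stronger than its unquantified counterpart, but we know of no algorithm that contradicts it.

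Table 1 summarizes the results. The instances use nonnegative boxes and unequal node weights. We make no claim about identical node weights, or about the convex case of [11], where $\lambda$ must be nondecreasing.

**Table 1.** Summary of results for interval λ-weights (worst case)

| Quantity | Bound | Assumption |
|---|---|---|
| Breakpoints of the regret function | $\Theta(m^2n^4)$ | none |
| Scenarios needed for the regret function | $\Theta(m^2n^4)$ | none |
| Either quantity, on trees | $\Omega(n^4)$ | none |
| Scenarios needed for the optimal value | $\Theta(mn^2)$ | none |
| Time when $m\le 2n^\mu$, for rational $\mu\in[1,2]$ | no $O(n^{2\mu+4-\varepsilon})$ | Hypothesis H |

The main difficulty is that an edge must carry about $n^2$ meaningful locations using only $n$ demand points, while two locations interact only through distances of equal rank. We write the position of the facility in base $r$ and that of its competitor in base $r+1$. Their sorted distances then form two scales whose steps differ by one, as in a vernier, and this lets the low digits of the two positions interact.

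Several ingredients are borrowed: Schuler's width reduction [13], the encoding of assignments by residues [14], the inversion of the finite Radon transform [8], and the use of a sawtooth to multiply linear pieces (see, e.g., [15]).

The paper is organized as follows. Section 2 gives the notation and the upper bounds. Section 3 develops a calculus of sorted lists, and Section 4 turns such lists into networks. Section 5 contains the unconditional bounds, and Section 6 the reduction from ∀∃-SAT.

## 2 Notation

Let $G$ be a connected undirected graph with nodes $v_1,\dots,v_n$, node weights $w_j\ge0$, and $m$ edges of positive length. Let $A(G)$ be the set of points on its edges and $d$ the shortest path distance. For $x\in A(G)$, let $d_{(i)}(x)$ be the $i$-th smallest of the numbers $w_jd(v_j,x)$, and put
$$f_\lambda(x)=\sum_i\lambda_id_{(i)}(x),\qquad \operatorname{reg}_\lambda(x)=f_\lambda(x)-\min_{y\in A(G)} f_\lambda(y).$$
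The *scenarios* $\lambda$ range over a box $\Lambda=\prod_i[a_i,b_i]$. As in [11], define
$$R_y(x)=\max_{\lambda\in\Lambda}\big(f_\lambda(x)-f_\lambda(y)\big)=\sum_i\ \max_{a_i\le\lambda_i\le b_i}\lambda_i\big(d_{(i)}(x)-d_{(i)}(y)\big),$$
$$R(x)=\max_{y}R_y(x)=\max_{\lambda\in\Lambda}\operatorname{reg}_\lambda(x),\qquad R^*=\min_xR(x).$$

A finite set $\Lambda'\subseteq\Lambda$ is *complete* if $\max_{\lambda\in\Lambda'}\operatorname{reg}_\lambda(x)=R(x)$ for all $x$. It is *sufficient* if the minimum over $x$ of this maximum is $R^*$. A point $x$ *dominates* $y$ if $f_\lambda(x)\le f_\lambda(y)$ for all $\lambda\in\Lambda$. We write $[k]=\{0,\dots,k-1\}$ and $z^+=\max\{z,0\}$.

On an edge, each function $w_jd(v_j,\cdot)$ has at most two linear pieces. Let $EQ$ consist of the nodes, the breakpoints of these functions, and the points where two of them meet with different slopes. Then $|EQ|=O(mn^2)$, and $EQ$ cuts the network into $O(mn^2)$ *subedges* on which every $d_{(i)}$ is affine. Hence $R=\max_{y\in EQ}R_y$, and one value of $R$ can be computed in $O(mn^3\log n)$ time.

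The first two bounds below are implicit in [11]. The third is the usual Helly argument, see, e.g., [3].

**Lemma 1.** *The function $R$ has $O(m^2n^4)$ breakpoints. There is a complete set of size $O(m^2n^4)$ and a sufficient set of size $O(mn^2)$.*

*Proof.* Each $R_y$ is convex on each subedge. A breakpoint of $R_y$ inside a subedge solves $w_jd(v_j,x)=w_ld(v_l,y)$ for some $j,l$ with $w_j>0$, so there are at most $2mn^2$ such points. Thus the functions $R_y$, $y\in EQ$, have $O(m^2n^4)$ affine pieces in total over all subedges. Each piece has the form $f_\lambda(x)-f_\lambda(y)$.

On a subedge, $R$ is the upper envelope of the affine extensions of these pieces. This gives the first two bounds. The minimum of an upper envelope of affine functions on an interval is determined by at most two of them, which gives the third. ∎

## 3 Functions Represented by Sorted Lists

Fix integers $r\ge k\ge1$, and put $T=r(r+1)$ and $M=k^2T$. A *position* is a triple $z=(p,q,t)$ with $p,q\in[k]$ and $0\le t\le T$. Later $(p,q)$ will name an edge and $t$ a point on it. For $\theta\in\{0,\frac12\}$, let $Z_\theta$ be the set of positions with $t=j+\omega$, where $j\in[T]$ and $0\le\omega\le\theta$. Note that $|Z_0|=M$.

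Given a base $\beta\in\{r,r+1\}$, on $Z_{1/2}$ we write
$$t=\beta s+c+\omega,\qquad s\in[T/\beta],\quad c\in[\beta].$$
We call $p,q,s,c$ the *digits* of $z$. They lie in $\{0,\dots,r\}$. In a function of two positions $x,y$, we use base $r$ for $x$ and base $r+1$ for $y$, and we put primes on the quantities belonging to $y$.

An *atom* is a function of $p$ alone, a function of $q$ alone, or an affine function of $t$ alone. The $i$-th *level* $\mathcal A_{(i)}(z)$ of a list $\mathcal A$ of atoms is the $i$-th smallest of their values at $z$. The *width* of a collection of lists is the number of nonconstant functions of $p$ or of $q$ in them, where functions differing by a constant count once.

A *representation* of *size* $J$ of a function $F:X\times Y\to\mathbb R$ consists of two lists $\mathcal A,\mathcal B$ of $J$ atoms each, and of $J$ real intervals $[a_i,b_i]$, such that
$$F(x,y)=\sum_{i=1}^J\max\{a_i\Delta_i,\,b_i\Delta_i\},\qquad \Delta_i=\Delta_i(x,y)=\mathcal A_{(i)}(x)-\mathcal B_{(i)}(y).$$

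We use four elementary operations.

* To add two representations, add one large constant to all atoms of the second and concatenate the lists. All differences $\Delta_i$ are retained. We call this *stacking*.
* To multiply $F$ by a positive number, scale the intervals. To exchange its arguments, exchange the lists and negate the intervals.
* To represent a linear combination of the levels of one list, use one-point intervals and a list of zeros on the other side.
* Suppose that $\alpha_i(x)$ are consecutive levels of one list and $\alpha'_i(y)$ are consecutive levels of another, for $i$ in an interval of integers. Pad the lists with very small and very large constants, so that these levels have equal ranks and the lists have equal length. For any $\rho_i\ge0$, the intervals $[0,\rho_i]$ at these ranks and $\{0\}$ elsewhere represent
$$\sum_i\rho_i\big(\alpha_i(x)-\alpha'_i(y)\big)^+.\tag{1}$$

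A function of two positions is *small* if it has a representation of size $O(r)$ and width $O(1)$. A function of one position is *simple* if it is a linear combination of levels of lists that together have $O(r)$ atoms and width $O(1)$. All implied constants are absolute. Any real multiple of a simple function of $x$, or of $y$, is small.

**Lemma 2.** *The following functions are simple.*

1. *Every continuous piecewise linear function of $t$ with $O(r)$ breakpoints.*
2. *For $\theta\in\{0,\frac12\}$, the sum $\pi_\theta(t)$, over $j\in[T]$, of the tents with slopes $\pm1$ and support $[j+\theta,j+1]$.*
3. *On $Z_{1/2}$: the function $\omega$, the four digits, and $\sum_{i=1}^r(c+\omega-i)^+$.*
4. *On $Z_0$: the functions $t^2$ and $c^2$.*

*In 1 and 2, atoms affine in $t$ suffice, and the formulas hold for all real $t$.*

*Proof.* Part 1 holds because $(t-t_0)^+$ is the upper level of the list $(t-t_0,0)$.

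Consider the $2r+1$ atoms $t-i$, $i\in[r]$, and $ri'$, $i'\in[r+1]$. The sum of their pairwise distances is $\sum_i(2i-2r-2)\mathcal A_{(i)}$. It also equals $\sum_{j\in[T]}|t-j|$ plus a constant. Hence
$$Q(t)=\sum_{j\in[T]}(t-j)^+$$
and all its translates are simple. Part 2 follows from
$$\pi_\theta(t)=Q(t-\theta)-2Q\big(t-\tfrac{1+\theta}2\big)+Q(t-1).$$

On $Z_{1/2}$ we have $\omega=\pi_0(t)$. The intervals $[\beta s,\beta s+\beta-\frac12]$ are disjoint, so by part 1 a function of $t$ that is affine on each of them is simple. This applies to $s$, and then $c=t-\beta s-\omega$ is simple. It also applies to the last sum in
$$\sum_{i=1}^r(c+\omega-i)^+=Q(t)-\sum_{j=0}^{\beta s}(t-j).$$
This proves part 3. On $Z_0$, the left side is $c(c-1)/2$ and $Q(t)=t(t+1)/2$, which proves part 4. ∎

The next lemma builds the scales of the vernier. A *gate* is a triple of conditions $p\in S_1$, $q\in S_2$, $s\in S_3$, for arbitrary sets $S_1,S_2,S_3$. We denote by $e(z)$ the number of its conditions that fail at $z$.

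**Lemma 3.** *Fix a base $\beta$, a gate, integers $g,\kappa$, and an integer $\ell\ge1$. There are a list $\mathcal A$ with $O(\ell+(|g|+|\kappa|)r)$ atoms and width at most 2, and an index $i_0$, such that*
$$\mathcal A_{(i_0+i)}(z)=g(c+\omega)+\big(i-\kappa e(z)\big)\beta\qquad(z\in Z_{1/2},\ |i|\le\ell).$$

*Proof.* Put $\ell'=\ell+|g|r+3|\kappa|$. Start with the *comb* of atoms
$$gt+j\beta=g(c+\omega)+(j+gs)\beta,\qquad |j|\le\ell',$$
and let $H>0$ bound their absolute values. We add atoms whose absolute value on $Z_{1/2}$ is at least $2H$, so that the number of negative ones is $\ell_0+gs+\kappa e(z)$ for a constant $\ell_0$.

For the condition on $p$, add $|\kappa|$ copies of the atom equal to $2H\operatorname{sgn}\kappa$ on $S_1$ and to $-2H\operatorname{sgn}\kappa$ off $S_1$. Treat $q$ in the same way. The remaining quantity, $gs+\kappa\mathbf 1[s\notin S_3]$, changes by at most $|g|+|\kappa|$ when $s$ passes from $s_0-1$ to $s_0$. For each unit of increase add the atom $-8H(t-\beta s_0+\frac14)$, and for each unit of decrease add its negative. These atoms change sign in the gap between $\beta s_0-\frac12$ and $\beta s_0$.

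The comb atom with index $j$ now has rank $j+\ell'+1+\ell_0+gs+\kappa e(z)$. Take $i_0=\ell'+1+\ell_0$ and $j=i-gs-\kappa e(z)$, which satisfies $|j|\le\ell'$. ∎

**Lemma 4.** *The product of a digit of one argument and an atom of the other is small on $Z_{1/2}\times Z_{1/2}$. The product of $p$ or $q$ and an atom of the same argument is simple.*

*Proof.* Let $\gamma$ be the digit and $\alpha$ the atom. Since $\gamma$ is simple, we may add a constant to $\alpha$ and scale it by a positive number. So assume $0\le\alpha\le\frac12$.

For $\gamma=p,q,s,c$, put $(\xi,\eta)=(p,1),(q,1),(t,\beta),(c+\omega,1)$, respectively. Then $\xi-i\eta\ge0$ for $i\le\gamma$, and $\xi-i\eta\le-\frac12$ for $i>\gamma$. Therefore
$$\gamma\alpha=\sum_{i=1}^r(\xi+\alpha-i\eta)^+-\sum_{i=1}^r(\xi-i\eta)^+.\tag{2}$$
The second sum is an atom or is simple by Lemma 2. The first sum has the form (1), with levels $\xi+i\beta$ on one side and atoms $i(\beta+\eta)-\alpha$ on the other. The functions $\xi+i\beta$ are themselves atoms, except when $\xi=c+\omega$, where Lemma 3 supplies them with $g=1$ and $\kappa=0$.

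For the last assertion, use (2) together with $(p+\alpha-i)^+=\max\{p-i,-\alpha\}+\alpha$, and likewise for $q$. ∎

**Corollary 1.** *Every quadratic polynomial in $p,q,t$ is simple on $Z_0$. The product of an affine form in $p,q,t,\omega$ and an affine form in $p',q',t'$ is small on $Z_{1/2}\times Z_0$.*

*Proof.* The first claim follows from Lemmas 2 and 4. For the second, substitute $\omega=t-rs-c$ and absorb the coefficient of each monomial into its atom. The only product not covered by Lemma 4 is $tt'$, and $tt'=(r+1)s't+c't$. ∎

## 4 From Lists to Networks

We now realize a representation as the function $R_y(x)$ of a network. The network must also force the facility into $X$ and its competitor into $Y$.

**Lemma 5.** *Let $X=Z_\theta$ with $\theta\in\{0,\frac12\}$, let $Y=Z_0$, and let $0<\varepsilon<1$. Suppose that $F:X\times Y\to\mathbb R$ has a representation of size $J$ and width $W$. Then there are a network with $O(J+r)$ nodes and $k^2+O(kW+J+r)$ edges, a nonnegative box, a number $K$, and disjoint copies of $X$ and $Y$ in $A(G)$ with the following properties.*

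*(a) Every point of $A(G)$ is dominated by a point of $X\cup Y$.*

*(b) $|R_y(x)-K-F(x,y)|\le\varepsilon$ for $x\in X$ and $y\in Y$.*

*(c) Every value $R_{\bar x}(x)$ with $x,\bar x\in X$ is smaller than all the values $R_y(x)$ in (b). Every value $R_x(y)$ with $x\in X$, $y\in Y$ is larger than all of them.*

*(d) Each index $i$ of the representation corresponds to a rank $j$ whose interval is a translate of $[a_i,b_i]$, and $|d_{(j)}(x)-d_{(j)}(y)-\Delta_i(x,y)|\le\varepsilon$ on $X\times Y$.*

*For fixed $p,q$, the points of $X$ lie on one edge, with $t$ as arc length. If $k=1$, the network is a tree.*

*Proof.* **Step 1: nonzero slopes.** Add $\varepsilon't$ to every atom that is a function of $p$, constants included. Subtract $\varepsilon't$ from every nonconstant function of $q$. Choose $\varepsilon'>0$ with
$$2\varepsilon'T\Big(1+\sum_i\max\{|a_i|,|b_i|\}\Big)\le\varepsilon.$$
Then $F$ and each $\Delta_i$ change by at most $\varepsilon$. Call the new function $\tilde F$. All later steps are exact.

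Every atom has become a *line*, by which we mean $\alpha(p)+\sigma t$ with $\sigma>0$, or $\alpha(q)+\sigma t$ with $\sigma<0$.

**Step 2: a single list.** Let $H$ exceed the absolute values of all lines for $0\le t\le T$. Replace $t$ by $t-D$ in $\mathcal B$, and merge the two lists. Consider the *windows* $[0,T]$ and $[D,D+T]$. Take $D\ge7T$ so large that:

* on the first window, the increasing lines of $\mathcal B$ are below $-H$ and the decreasing ones are above $H$;
* on the second window, the decreasing lines of $\mathcal A$ are below $-H$ and the increasing ones are above $H$;
* $|t-D/2|>H$ on both windows.

Add at most $J$ copies of $t-D/2$ or of $D/2-t$, so that the number $i_0$ of lines below $-H$ is the same on both windows. Rank $i_0+i$ now carries the $i$-th level of $\mathcal A$ on the first window, and that of $\mathcal B$ on the second. Give it the interval $[a_i,b_i]$, and give all other ranks $\{0\}$.

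The set $[k]^2\times[0,D']$, where $D'=D+T$, is the *core*. Place $X$ in the first window and $Y$, shifted by $D$, in the second. Let $\Phi_\lambda$ be the scalar product of a scenario with the levels. Then $\max_\lambda(\Phi_\lambda(x)-\Phi_\lambda(y))=\tilde F(x,y)$ on $X\times Y$. Let $B$ bound $|\Phi_\lambda(z)-\Phi_\lambda(\bar z)|$ over all scenarios and all core points $z,\bar z$.

**Step 3: separating the roles.** Put $K=4B+4$. Stack the line $t$ on top of the list, with interval $[0,K/(2T)]$. Then add to every scenario the fixed function
$$\Pi(t)=\Pi_0(t)+\Gamma\operatorname{dist}(t,I).$$
Here $I$ is the set of $t$-coordinates of $X\cup Y$. The function $\Pi_0$ equals $K$ on the first window, equals $0$ on the second, and is affine in between.

On $[0,D']$, the function $\operatorname{dist}(t,I)$ differs from $\pi_\theta(t)+\pi_0(t-D)$ by a continuous piecewise linear function with $O(1)$ breakpoints. By Lemma 2, $\Pi$ is a combination of levels of $O(r)$ affine atoms. We make all their slopes positive by adding a large multiple of $t$ to each, and compensate with one more line $t$. Thus $\Pi$ is obtained by stacking $O(r)$ lines with one-point intervals.

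Take $\Gamma$ to be a common Lipschitz constant, in $t$, of all the other terms under all scenarios. Moving $t$ to a nearest point of $I$ then increases no objective. So (a) holds on the core.

For $x,\bar x\in X$ and $y\in Y$, the maximum differences of the objectives are now
$$\begin{aligned}
R_y(x)&=K+\tilde F(x,y)\in[3B+4,\ 5B+4],\\
R_{\bar x}(x)&\le B+K/2=3B+2,\\
R_x(y)&\ge (D-T)\tfrac{K}{2T}-K-B\ge7B+8.
\end{aligned}$$
This gives (b) and (c).

**Step 4: a nonnegative box.** The sum of all lines has the form $\alpha_1(p)+\alpha_2(q)+\sigma t$. Put $\sigma_1=|\sigma|+1$. Stack the lines $-\alpha_1(p)+\sigma_1t$ and $-\alpha_2(q)-(\sigma+\sigma_1)t$, each with interval $\{0\}$. The sum of all levels is now constant. We may therefore translate all intervals by one large number without changing any difference of objective values.

**Step 5: the network.** Take nodes $u_p$ and $u'_q$ for $p,q\in[k]$. Join each $u_p$ to each $u'_q$ by an edge of length $2L$. Its points have a coordinate $t\in[-L,L]$, with $u_p$ at $-L$. This places the core in $A(G)$.

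Group the increasing lines into classes. Those with constant $\alpha$ form one class, for which we take $\alpha=0$. The others are in the same class when they differ by a constant. Each line is thus $\alpha(p)+\sigma t+\alpha_0$, where $\alpha_0$ is a constant and $\alpha/\sigma$ depends only on the class. For each class create a *hub*, joined to every $u_p$ by an edge of length $2L+\alpha(p)/\sigma$.

Treat the decreasing lines in the same way, using $|\sigma|$ and the nodes $u'_q$. There are at most $W+4$ hubs. Let $o_+$ and $o_-$ be the two hubs with $\alpha=0$. Choose $L$ at least ten times $D'$ and at least ten times every $|\alpha/\sigma|$.

The direct path from a core point to a hub has length at most $3.2L$. Every other simple path has length at least $0.9L+2(1.9L)$. So the distance to the hub is $3L+t+\alpha(p)/\sigma$ or $3L-t+\alpha(q)/|\sigma|$, according to its side.

For each line, attach a leaf of weight $|\sigma|$ to its hub, by an edge of length $(C+\alpha_0)/|\sigma|-3L$. The constant $C$ is large enough to make these lengths positive. On the core, the weighted distance to this leaf is $C$ plus the value of the line.

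Finally, attach four *guard* leaves of weight 1. Two are attached to $o_+$, so that their distances on the core are $C'+t$ and $C'+t-D'$. Two are attached to $o_-$, with distances $C'-t$ and $C'+D'-t$. Take $C'$ so large that the guards occupy the top four ranks on the core. All remaining nodes have weight zero.

The ranks of the lines keep their intervals. The top two ranks get $\{\Gamma'\}$, where $\Gamma'$ is $\max_jw_j$ times the sum of the upper ends of all other intervals. The remaining ranks get $\{0\}$. On the core, the two largest weighted distances have the constant sum $2C'+D'$. Hence the differences of $f_\lambda$ between core points are those of Step 3, and (b), (c) and (d) hold.

Now let $z$ be at distance $\zeta>0$ from the core. Removing the core separates the side of the nodes $u_p$ from the side of the nodes $u'_q$. If $z$ is on the first side, every path from $z$ to $o_-$ passes through a core point with $t=0$. The distances from $z$ to the two guards at $o_-$ therefore sum to at least $2C'+D'+2\zeta$. On the second side the same holds for the guards at $o_+$.

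Moving from $z$ to a nearest core point thus saves at least $2\Gamma'\zeta$ in the top two ranks. It costs at most $\Gamma'\zeta$ in the others, since each $d_{(i)}$ has Lipschitz constant $\max_jw_j$. This completes (a). The counts of nodes and edges, and the last two assertions, are immediate from the construction. ∎

The construction is effective. Suppose that the data of the representation are multiples of $1/U$ of absolute value at most $U$. Then $1/\varepsilon'$ and all the large constants can be taken to be integers bounded by a polynomial in $UJr/\varepsilon$. So all numbers in the instance are rationals of $O(\log(UJr/\varepsilon))$ bits, and the instance is written down with a number of arithmetic operations linear in its size.

By (a), both $R$ and every $f_\lambda$ attain their minima on $X\cup Y$. Together with (b) and (c), this gives the following.

**Corollary 2.** *In the network of Lemma 5, $R^*=\min_{x\in X}R(x)$, and*
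$$\Big|R(x)-K-\max_{y\in Y}F(x,y)\Big|\le\varepsilon\qquad(x\in X).$$
*If $\operatorname{reg}_\lambda(x)\ge R^*$ for some $x\in X$, then $f_\lambda$ has a minimizer in $Y$.*

## 5 Breakpoints and Scenarios

Let $n$ be large and $n-1\le m\le\binom n2$. For a small absolute constant $c_0>0$, put $r=\lfloor c_0n\rfloor$ and $k=\lfloor c_0\sqrt m\rfloor$. Lemma 5 turns the small functions used below into networks with at most $n$ nodes and at most $m$ edges. Moreover, $M=\Theta(mn^2)$. Number the points of $Z_0$ by the affine form
$$\iota(p,q,t)=t+T(p+kq)\in[M].$$

We start with the regret function. Take $X=Z_{1/2}$, put $h=1/(2M)$ and $\tau(y)=h\,\iota(y)$, and let
$$F(x,y)=2\omega\tau(y)-\tau(y)^2=\omega^2-\big(\omega-\tau(y)\big)^2 .$$
This function is small by Corollary 1.

We add *markers* to its representation. For each of the four digits $\gamma$ of $x$, stack the first sum of (2) with $\alpha=\frac14$. Then subtract the same function, which is simple by (2). The function $F$ is unchanged, and the size and width remain $O(r)$ and $O(1)$. For every digit $\gamma$ and every $1\le i\le r$, there is now an index with interval $[0,1]$ whose difference is at least $\frac14$ if $i\le\gamma$ and at most $-\frac14$ otherwise.

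Apply Lemma 5 with $\varepsilon=h^2/4$. Call $x\in X$ a *test point* if $\omega\in\{0,h,\dots,(M-1)h\}$. The set $X$ consists of $M$ disjoint segments, each containing $M$ test points. At a test point $\max_yF(x,y)=\omega^2$, so
$$|R(x)-K-\omega^2|\le\varepsilon .$$
The second difference of $R$ at three consecutive test points of a segment is therefore at least $2h^2-4\varepsilon>0$. Hence $R$ has a breakpoint strictly between the first and the third. In total it has at least $M\lfloor(M-1)/2\rfloor$ breakpoints.

Next, suppose that one scenario $\lambda$ attains $R$ at two distinct test points $x$ and $\bar x$. By Corollary 2, $f_\lambda$ has a minimizer $y\in Y$. Then $\lambda$ attains both $R_y(x)=R(x)$ and $R_y(\bar x)=R(\bar x)$. By (b), $F(x,y)\ge\omega^2-2\varepsilon$, so $(\omega-\tau(y))^2\le h^2/2$. This forces $\omega=\tau(y)$, and the same holds for $\bar x$.

The two points therefore differ in a digit. By (d), some marker gives a rank $j$ with a nondegenerate interval at which $d_{(j)}(x)-d_{(j)}(y)$ and $d_{(j)}(\bar x)-d_{(j)}(y)$ have strictly opposite signs. So $\lambda_j$ must equal both ends of its interval, a contradiction. Every complete set thus has at least $M^2$ elements.

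Taking $k=1$ gives a tree with $M=\Theta(n^2)$. With Lemma 1 we obtain the following result.

**Theorem 1.** *Let $n$ be large and $n-1\le m\le\binom n2$. Over networks with at most $n$ nodes and $m$ edges, the worst case number of breakpoints of $R$ and the worst case size of a smallest complete set are both $\Theta(m^2n^4)$. On trees both are $\Omega(n^4)$. The lower bounds hold for nonnegative boxes.*

In particular, an algorithm that constructs $R$, or lists a complete set, cannot improve on [11] by more than a logarithmic factor.

We turn to sufficient sets. Take $X=Z_0$ and
$$F(x,y)=-\big(\iota(x)-\iota(y)\big)^2,$$
which is small by Corollary 1. Apply Lemma 5 with $\varepsilon=\frac14$. Then $R^*\ge K-\frac14$.

Let $\Lambda'$ be sufficient. For every $x\in X$ there is $\lambda\in\Lambda'$ with $\operatorname{reg}_\lambda(x)\ge R^*$. By Corollary 2 we may fix a minimizer $y_\lambda\in Y$ of $f_\lambda$ that depends only on $\lambda$. By (b),
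$$K-\tfrac14\le R_{y_\lambda}(x)\le K+F(x,y_\lambda)+\tfrac14 .$$
Hence $\iota(x)=\iota(y_\lambda)$, so $\lambda$ determines $x$. Therefore $|\Lambda'|\ge M$.

**Theorem 2.** *For $n$ and $m$ as in Theorem 1, the worst case size of a smallest sufficient set is $\Theta(mn^2)$. The lower bound holds for nonnegative boxes.*

Thus a method that adds one scenario per round, until its lower bound reaches $R^*$, needs $\Omega(mn^2)$ rounds in the worst case, however it chooses the scenarios.

## 6 A Conditional Lower Bound for All Algorithms

The products in Lemma 4 are not enough to test a clause. For that we need arbitrary periodic functions of the two low digits $c$ and $c'$.

### 6.1 Periodic Functions of the Low Digits

**Lemma 6.** *Let $\chi(x)$ and $\chi'(y)$ be the indicators that all conditions of two given gates hold. Let $P$ be a squarefree positive integer, and let $H:\mathbb Z^2\to[-1,1]$ have period $P$ in each argument. Then $\chi(x)\chi'(y)H(c,c')$ has a representation on $Z_0\times Z_0$ of size $O(P^3r)$ and width $O(P^2)$.*

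*Proof.* We first write $H$ as a sum of functions of one variable. For an integer $z$, let $\psi(z)$ be the product, over the primes $P'$ dividing $P$, of the factors
$$1\ \text{ if } P'\mid z,\qquad -\frac1{P'-1}\ \text{ otherwise.}$$
Each factor has mean zero over the residues modulo $P'$, and $|\psi|\le1$.

Let $(g,h)$ be uniform on $\mathcal D=\{1,\dots,P\}\times\{\pm1,\dots,\pm P\}$. Its residues modulo the different primes $P'$ are independent and uniform. Moreover, $gc+hc'$ is uniform modulo $P'$ unless $P'$ divides both $c$ and $c'$. So the mean of $\psi(gc+hc')$ is 1 if $c\equiv c'\equiv0\pmod P$, and 0 otherwise. It follows that
$$H(c,c')=\sum_{(g,h)\in\mathcal D}H_{gh}(gc+hc'),\qquad H_{gh}(z)=\frac1{2P^2}\sum_{j,j'\in[P]}H(j,j')\,\psi(z-gj-hj'),$$
and $|H_{gh}|\le\frac12$.

Fix $(g,h)$. Put $z=gc+hc'$ and $\ell=2Pr+1$, so that $|z|<\ell$. Redefine $H_{gh}$ to be zero at the integers up to and including $-\ell$. Its second differences
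$$\delta_i=H_{gh}(i+1)-2H_{gh}(i)+H_{gh}(i-1)$$
satisfy $|\delta_i|\le2$, and
$$\sum_{|i|\le\ell}\delta_i(z-i)^+=H_{gh}(z),\qquad \sum_{|i|\le\ell}2(z-i)^+=(z+\ell)(z+\ell+1).\tag{3}$$

Now consider any pair of gates, with failure counts $e(x)$ and $e'(y)$. Put $\kappa=5P$. Lemma 3 gives two lists of size $O(Pr)$ with consecutive levels
$$gc+\big(i-\kappa e(x)\big)r\qquad\text{and}\qquad -hc'+\big(i+\kappa e'(y)\big)(r+1),\qquad |i|\le\ell .$$
Since the bases differ by one, the difference of these levels is
$$z-i-\kappa r\,e(x)-\kappa(r+1)\,e'(y).$$
It equals $z-i$ when all six conditions hold. Otherwise it is at most zero, because $z-i\le4Pr+1\le\kappa r$. By (1), for any $\rho_i\ge0$ we can represent the function that equals $\sum_i\rho_i(z-i)^+$ when all six conditions hold and vanishes otherwise. This takes size $O(Pr)$ and width at most 4.

The numbers $\delta_i$ may be negative, so we correct them. Replacing some of the six given conditions by their negations yields 64 pairs of gates, which partition $Z_0\times Z_0$. Use $\rho_i=2+\delta_i$ for the given pair, and $\rho_i=2$ for the other 63. By (3), the 64 functions sum to
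$$\chi\chi'H_{gh}(z)+(z+\ell)(z+\ell+1).$$
Finally, sum over $(g,h)\in\mathcal D$. The first terms give $\chi\chi'H$. In the second terms the coefficient of $cc'$ cancels between $h$ and $-h$. What remains is a combination of $1,c,c',c^2,c'^2$, which we subtract using Lemma 2. ∎

### 6.2 The Reduction

Fix a rational $\mu\in[1,2]$. Let $\varphi$ be an instance of ∀∃-SAT with $N$ variables and $C\le2^{\sqrt N}$ clauses, none of them tautological.

*Narrow clauses.* We use Schuler's branching [13], with $N_0=\lceil N^{3/4}\rceil$. Scan the clauses while keeping a partial assignment. Skip a clause that is already satisfied. Otherwise delete its false literals, and record it if at most $N_0$ literals remain. If more remain, branch on the first $N_0$ of them:

* either record their disjunction and go on to the next clause;
* or set them all false and examine the same clause again.

At a leaf, output the recorded clauses together with unit clauses for the partial assignment. Then $\varphi$ is equivalent to the disjunction of the output formulas. A path has at most $C$ branches of the first kind and at most $N/N_0$ of the second. So there are at most $(C+1)^{N/N_0}=2^{O(N^{3/4})}$ leaves.

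Index the leaves by $O(N^{3/4})$ new existential variables, repeating leaves to fill all indices. Extend each clause of leaf $j$ by the literals expressing that the index is not $j$. The conjunction of the extended clauses is an equivalent ∀∃ instance. It has $2^{O(N^{3/4})}$ clauses, each of width $O(N^{3/4})$.

*Assignments as positions.* Add dummy variables so that the universal and the existential side each have $2\lceil\mu\nu/2\rceil+2\nu$ variables, where
$$\nu=\frac{N}{2\mu+4}+O(N^{3/4}).$$
Split each side into four groups, of sizes $\lceil\mu\nu/2\rceil,\lceil\mu\nu/2\rceil,\nu,\nu$. Put $k=2^{\lceil\mu\nu/2\rceil}$. The first three groups are read from the binary expansions of $p$, $q$ and $s\bmod2^\nu$.

Cut the fourth group into $\lceil\nu/\nu_0\rceil$ blocks of at most $\nu_0=\lceil2\log_2\nu\rceil$ variables. Give each block its own prime between $2^{\nu_0}$ and $2^{\nu_0+1}$, using the same primes on both sides. For large $N$ there are enough primes, by the prime number theorem. A block is read from the low bits of the residue of $c$ modulo its prime. Let $r$ be the product of the primes, so that
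$$k\le2^\nu\le r\le2^{\nu+o(N)}.$$
Each $x\in Z_0$ now encodes a universal assignment, and each $y\in Z_0$ an existential one. By the Chinese remainder theorem, every assignment occurs.

*The instance.* Let $F(x,y)$ be minus the number of clauses falsified by $(x,y)$. The contribution of one clause has the form $\chi(x)\chi'(y)H(c,c')$. Its period $P$ is the product of the primes of the blocks that the clause meets, so $P\le2^{O(N^{3/4}\log N)}$. By Lemma 6, $F$ has a representation of size $r\,2^{o(N)}$ and width $2^{o(N)}$. Since every $P$ divides $r$, its data have a common denominator and absolute values bounded by $2^{O(N)}$.

Apply Lemma 5 with $X=Z_0$ and $\varepsilon=\frac14$. The network has $2^{\nu+o(N)}$ nodes and $m_0=2^{\mu\nu+o(N)}$ edges. Attach $\lceil m_0^{1/\mu}\rceil$ further leaves of weight zero to a hub, with interval $\{0\}$ at the new lowest ranks. This does not affect the proof of Lemma 5. Now
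$$n=2^{\nu+o(N)},\qquad m\le2n^\mu,\qquad n^{2\mu+4}=2^{N+o(N)}.$$
All numbers have $O(\log n)$ bits, and the construction takes $2^{\mu\nu+o(N)}\le2^{N/4+o(N)}$ time.

If the ∀∃ instance is true, then $\min_x\max_yF=0$, and Corollary 2 gives $R^*\ge K-\frac14$. If it is false, then $R^*\le K-\frac34$. So $R^*$ decides the instance. An optimal location is enough as well, since its regret can be computed in $O(mn^3\log n)\le2^{2N/3+o(N)}$ time. Finally, for $0<\varepsilon\le1$ we have $n^{2\mu+4-\varepsilon}\le2^{(1-\varepsilon/8)N+o(N)}$. This proves the following.

**Theorem 3.** *Fix a rational $\mu\in[1,2]$ and $0<\varepsilon\le1$. Suppose that the single facility minimax regret ordered median problem over a nonnegative box can be solved in $O(n^{2\mu+4-\varepsilon})$ time on networks with $m\le2n^\mu$ and rational data of $O(\log n)$ bits. Then ∀∃-SAT can be solved in $O(2^{(1-\varepsilon/9)N})$ time.*

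*Hence, under Hypothesis H, the bound $O(m^2n^4\log n)$ of [11] has the optimal exponent at each of these densities. The exponent is 6 for $m=O(n)$ and 8 for unrestricted $m$.*

In the same network, $\varphi$ is satisfiable if and only if $R(x)\ge K-\frac14$ for some $x\in X$, and $|X|\le mn^2$. So for the evaluation of $R$ no quantifier alternation is needed.

**Corollary 3.** *If, on the instances of Theorem 3, $R$ can be evaluated at $mn^2$ given points in $O(n^{2\mu+4-\varepsilon})$ total time, then satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses can be decided in $O(2^{(1-\varepsilon/9)N})$ time.*

Removing the alternation from Theorem 3 itself meets the obstacle described in [5]. Both answers to the question whether $R^*$ is at most a given number can be verified with $O(mn^3\log n)$ arithmetic operations. A location certifies one answer, and two pairs $(\lambda,y)$ per subedge certify the other, as in Lemma 1. An equally tight deterministic reduction from plain satisfiability would therefore give proofs of unsatisfiability that can be checked exponentially faster than exhaustive search.
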